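\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{The Exact Moment Condition for\\ Global Consistency of Empirical Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many moments are needed for the global maximum of the empirical likelihood to be consistent. \citet{LC} prove strong consistency for Lipschitz estimating functions with three moments. \citet{NS} prove weak consistency on a compact parameter space with more than two. We show that the exact number is $3/2$. A moment of this order gives strong consistency under a one-sided separation condition that requires neither compactness, continuity nor a nonsingular variance. Under any weaker moment condition, the estimator can diverge almost surely along a subsequence, even for a population mean with one auxiliary equation. More generally, let the estimating function have a finite $\phi$-moment at the true value, and let its envelope at the false values have a finite $\psi$-moment. Consistency is then guaranteed if and only if $\{\phi^{-1}(n)\}^2\psi^{-1}(n)=O(n^2)$. For moments of orders $p$ and $r$ this reads $2/p+1/r\le2$, with no logarithmic loss on the boundary. We also show that $o(n^{3/p-2})$ is the exact almost sure rate under $p\in[3/2,2)$ moments, and we apply the results to several examples from the literature.
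\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent and identically distributed (iid) copies of $X$, whose distribution is $F$. When $F$ belongs to a parametric family, there are two classical consistency theorems. That of \citet{Cramer} concerns some root of the score equation near the true value. That of \citet{Wald} concerns the global maximum of the likelihood, and so tells us which root to use. \citet{Huber} carries Wald's argument over to estimating equations, and needs only first moments.

Suppose now that all we know of $F$ is that $\E\{g(X;\theta^*)\}=0$, where $g$ is a given $m$-dimensional estimating function and $\theta^*\in\Theta$ is unknown. The empirical likelihood (EL) of \citet{Owen} and \citet{QL} leads to the profile empirical likelihood ratio (PELR) function
\begin{equation}\label{W}
W_n(\theta)=\inf\Big\{-\sum_{i=1}^n\log(np_i):\ p_i>0,\ \sum_{i=1}^np_i=1,\ \sum_{i=1}^np_i\,g(X_i;\theta)=0\Big\},
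\end{equation}
with $\inf\emptyset=\infty$. A global minimum point $\hat\theta_n$ of $W_n$ is a maximum EL estimator (MELE).

The theory of \citet{QL} is of Cram\'er's kind. The two results of Wald's kind closest to ours are the following. \citet[Theorem 3.1]{NS} prove $\hat\theta_n\to\theta^*$ in probability when the root $\theta^*$ is unique, $\Theta$ is compact, $g$ is almost surely continuous at each $\theta$, the variance at $\theta^*$ is nonsingular, and $\E\sup_\theta\norm{g(X;\theta)}^\alpha<\infty$ for some $\alpha>2$. \citet[Theorem 2.5]{LC} prove almost sure convergence on a closed and possibly unbounded $\Theta\subset\R^q$. They assume a unique root, third moments and a nonsingular variance at every $\theta$, a square integrable local Lipschitz coefficient, and a condition at infinity. A preprint of \citet{Gao} asserts strong consistency under Huber's first-moment conditions. How many moments does the MELE really need?

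The answer is $3/2$. We first prove strong global consistency under a moment of this order, in a form that contains the consistency conclusions of Liang and Chen and, for the MELE, of Newey and Smith. The theorem also allows moments at the true value to be traded against moments at the false values. For instance, two moments at $\theta^*$ and one elsewhere are enough. We then prove that no weaker moment assumption suffices, anywhere along this trade-off. In particular, first moments are not enough, and adding a correct estimating equation can destroy consistency. The same construction gives the exact rate of convergence between $3/2$ and $2$ moments.

The number $3/2$ can be anticipated as follows. With $p<2$ moments, $W_n(\theta^*)$ can be nearly as large as $n^{2/p-1}$. At a false value, the constraint can be met by moving weight to one extreme observation, at a cost nearly as small as $n^{1-1/p}$. The two exponents agree at $p=3/2$.

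\section{Global consistency of the MELE}

Let $\Theta$ be any metric space, with metric $d$, and let $g(\cdot;\theta)$ be measurable for each $\theta$. Write
\[
Y=g(X;\theta^*),\quad Y_i=g(X_i;\theta^*),\quad S_n=\sum_{i=1}^nY_i,\quad
\Theta_\epsilon=\{\theta:d(\theta,\theta^*)\ge\epsilon\}.
\]
Suprema and infima over parameter sets are assumed measurable where necessary. The letter $C$ denotes a finite constant that may change from line to line.

If the $p_i$ are feasible in \eqref{W}, the numbers $np_i\{1+\lambda^\tau g(X_i;\theta)\}$ have average one. The inequality of arithmetic and geometric means then gives the familiar bound
\begin{equation}\label{dual}
W_n(\theta)\ge\sum_{i=1}^n\log\{1+\lambda^\tau g(X_i;\theta)\}
\end{equation}
for every $\lambda$ at which the logarithms are defined. We often use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. We also use two classical facts about iid variables with $\E|\xi_1|^s<\infty$; see \citet{CT}. First, $\max_{i\le n}|\xi_i|=o(n^{1/s})$ almost surely. Second, if $0<s<2$, and $\E\xi_1=0$ when $s\ge1$, then $\sum_{i\le n}\xi_i=o(n^{1/s})$ almost surely. The latter is the Marcinkiewicz--Zygmund law.

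A class $\mathcal H$ of integrable functions is \emph{Glivenko--Cantelli} if $\sup_{h\in\mathcal H}|n^{-1}\sum_ih(X_i)-\E h(X)|\to0$ almost surely. Every finite class has this property. A \emph{moment function} is a continuous function $\phi$ on $[0,\infty)$ such that $\phi(0)=0$, $\phi(1)=1$, and $\phi(t)/t$ is positive and nondecreasing for $t>0$. Both $\phi^{-1}(n)$ and $n/\phi^{-1}(n)$ are then nondecreasing and at least one for $n\ge1$. We call a pair of moment functions $(\phi,\psi)$ \emph{admissible} if
\begin{equation}\label{adm}
\sup_{n\ge1}\ \frac{\{\phi^{-1}(n)\}^2\,\psi^{-1}(n)}{n^2}<\infty.
\end{equation}
Our conditions are as follows.

\begin{itemize}
\item[(A1)] $\E\norm{Y}<\infty$ and $\E Y=0$.

\item[(A2)] For every $\epsilon>0$ with $\Theta_\epsilon\neq\emptyset$, there are a Glivenko--Cantelli class $\mathcal H_\epsilon$ and an integrable function $G_\epsilon$ such that
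\begin{itemize}
\item[(i)] $|h|\le G_\epsilon$ for all $h\in\mathcal H_\epsilon$, and $\inf_{h\in\mathcal H_\epsilon}\E h(X)>0$;
\item[(ii)] for each $\theta\in\Theta_\epsilon$, there are $b\in\R^m$ and $h\in\mathcal H_\epsilon$ with $b^\tau g(x;\theta)\ge h(x)$ for all $x$.
\end{itemize}

\item[(A3)] For each such $\epsilon$, either $G_\epsilon$ is bounded, or there is an admissible pair $(\phi,\psi)$ with $\E\phi(\norm{Y})<\infty$ and $\E\psi\{G_\epsilon(X)\}<\infty$.
\end{itemize}

Condition A2 is an identification condition in the tradition of \citet{Wald} and \citet{Huber}. At each false value, some linear combination of the estimating functions must be visibly biased upward. Only the lower tail of that combination is restricted. Condition A3 holds whenever $\norm{Y}\in L^p$ and $G_\epsilon\in L^r$, with
\begin{equation}\label{pr}
1\le p<\infty,\qquad 1\le r\le\infty,\qquad \frac2p+\frac1r\le2.
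\end{equation}
The main cases are $(p,r)=(3/2,3/2)$, $(2,1)$ and $(1,\infty)$.

Three lemmas prepare for the main theorem. The first bounds the PELR at the true value. It uses explicit weights and no expansion of the Lagrange multiplier, so that no variance is needed.

\begin{lemma}\label{upper}
Under A1, there is a constant $C$ such that, almost surely, $W_n(\theta^*)\le C\norm{S_n}^2/n$ for all large $n$.
\end{lemma}

\begin{proof}
The case $Y=0$ almost surely is trivial. Otherwise, take orthonormal coordinates in the smallest linear subspace that contains $Y$ almost surely. Then $A=\E\{YY^\tau/(1+\norm{Y})\}$ is finite and positive definite. Let $u_i=Y_i/(1+\norm{Y_i})$, with sample mean $\bar u_n$. By the strong law of large numbers,
\[
A_n=\frac1n\sum_{i=1}^nY_i(u_i-\bar u_n)^\tau\to A,\qquad \beta_n=A_n^{-1}S_n/n\to0.
\]
Put $v_i=(u_i-\bar u_n)^\tau\beta_n$. Then $\sum_iv_i=0$, and $|v_i|\le2\norm{\beta_n}\le1/2$ for large $n$. The weights $p_i=(1-v_i)/n$ are positive, sum to one, and satisfy $\sum_ip_iY_i=S_n/n-A_n\beta_n=0$. Hence
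\[
W_n(\theta^*)\le-\sum_{i=1}^n\log(1-v_i)\le\sum_{i=1}^nv_i^2\le4n\norm{\beta_n}^2\le C\norm{S_n}^2/n.\qedhere
\]
\end{proof}

The second lemma bounds the PELR at the false values. Inserting a convenient $\lambda$ in \eqref{dual} is a standard device, used by both \citet{NS} and \citet{LC}. We scale $\lambda$ by the sample maximum. \citet{GC} identify this scale, and the resulting order of the PELR, for a fixed biased scalar equation under conditions on the extremes.

\begin{lemma}\label{lower}
Assume A2, fix $\epsilon$, and let $M_n=\max_{i\le n}G_\epsilon(X_i)$. There is a constant $c>0$ such that, almost surely, $\inf_{\theta\in\Theta_\epsilon}W_n(\theta)\ge cn/M_n$ for all large $n$.
\end{lemma}

\begin{proof}
Let $2\delta=\inf_{h\in\mathcal H_\epsilon}\E h(X)$ and $\kappa=2\E G_\epsilon(X)$, so that $0<\delta\le\kappa$. Almost surely, for large $n$, we have $n^{-1}\sum_iG_\epsilon(X_i)\le\kappa$ and $n^{-1}\sum_ih(X_i)\ge\delta$ for all $h\in\mathcal H_\epsilon$. Put $t=\delta/(2\kappa M_n)$, so that $|th(X_i)|\le1/2$. Given $\theta\in\Theta_\epsilon$, take $b$ and $h$ from A2(ii) and use $\lambda=tb$ in \eqref{dual}. Since $h^2(X_i)\le M_nG_\epsilon(X_i)$,
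\[
W_n(\theta)\ge\sum_{i=1}^n\log\{1+th(X_i)\}\ge n(t\delta-t^2M_n\kappa)=\frac{n\delta^2}{4\kappa M_n}.\qedhere
\]
\end{proof}

To compare the two bounds, we need a strong law for the product of a squared sum and a maximum.

\begin{lemma}\label{product}
Let $(Y_i,G_i)$ be iid, with $Y_i\in\R^m$, $\E Y_i=0$ and $G_i\ge0$. The dependence between $Y_i$ and $G_i$ is arbitrary. If $\E\phi(\norm{Y_1})<\infty$ and $\E\psi(G_1)<\infty$ for an admissible pair $(\phi,\psi)$, then
\[
\frac1{n^2}\,\Big\lVert\sum_{i=1}^nY_i\Big\rVert^2\max_{i\le n}G_i\to0\quad\text{almost surely}.
\]
\end{lemma}

For the powers \eqref{pr} with $p<2$, this follows by multiplying the two classical facts above. Separate bounds do not suffice in general. At $(p,r)=(2,1)$, the law of the iterated logarithm would leave an extra factor $\log\log n$. The factor disappears because the sum and the maximum are rarely large at the same time. The appendix proves the lemma by decoupling them. With it, the main theorem follows quickly.

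\begin{theorem}\label{main}
Under A1--A3, almost surely, for every $\epsilon>0$,
\begin{equation}\label{gap}
\frac{\inf_{\theta\in\Theta_\epsilon}W_n(\theta)}{1+W_n(\theta^*)}\to\infty.
\end{equation}
Consequently, with probability one, every sequence $\hat\theta_n$ satisfying
\begin{equation}\label{near}
W_n(\hat\theta_n)=O\{1+W_n(\theta^*)\}
\end{equation}
converges to $\theta^*$. In particular, every MELE is strongly consistent.
\end{theorem}

\begin{proof}
It suffices to treat $\epsilon=1,1/2,1/3,\ldots$ one at a time. By Lemmas \ref{upper} and \ref{lower}, the reciprocal of the ratio in \eqref{gap} is eventually at most
\[
C\Big(\frac{M_n}{n}+\frac{\norm{S_n}^2M_n}{n^2}\Big).
\]
The first term tends to zero because $G_\epsilon$ is integrable. The second tends to zero by the strong law if $G_\epsilon$ is bounded, and by Lemma \ref{product} otherwise. This proves \eqref{gap}, which keeps any sequence satisfying \eqref{near} out of $\Theta_\epsilon$ for all large $n$.
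\end{proof}

The minimum of $W_n$ need not be attained or unique, since \eqref{near} covers all points within a constant of the infimum. The theorem also shows that each confidence region $\{\theta:2W_n(\theta)\le c\}$ eventually lies in any given neighbourhood of $\theta^*$. The next form is convenient for comparison with earlier work.

\begin{corollary}\label{cont}
Let $\Theta\subset\R^q$ be closed and let $(p,r)$ satisfy \eqref{pr}. The conclusions of Theorem \ref{main} hold under the following conditions.
\begin{itemize}
\item[(B1)] $\theta^*$ is the only root of $\E g(X;\theta)=0$, and $\norm{Y}\in L^p$.
\item[(B2)] For each $\theta\ne\theta^*$, the function $g(X;\cdot)$ is almost surely continuous at $\theta$, and the supremum of $\norm{g(X;\cdot)}$ over some neighbourhood of $\theta$ is in $L^r$.
\item[(B3)] Either $\Theta$ is bounded, or there are $R<\infty$ and finitely many functions $h_k$, with $\E h_k(X)\in(0,\infty]$ and negative parts in $L^r$, such that each $\theta$ with $\norm{\theta}>R$ satisfies $b^\tau g(\cdot;\theta)\ge h_k$ for some $b$ and $k$.
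\end{itemize}
\end{corollary}

\begin{proof}
For $\theta\ne\theta^*$, let $b=\E g(X;\theta)$ and $h_{\theta,\rho}(x)=\inf_{\norm{\theta'-\theta}<\rho}b^\tau g(x;\theta')$. By dominated convergence, $\E h_{\theta,\rho}(X)\to\norm{b}^2>0$ as $\rho\downarrow0$. Fix $\rho$ so small that $h_{\theta,\rho}$ is in $L^r$ and has positive mean. Finitely many of these balls cover the compact set $\Theta_\epsilon\cap\{\norm{\theta}\le R\}$, where $R$ is a bound for $\Theta$ in the bounded case. Let $\mathcal H_\epsilon$ consist of the corresponding functions and the functions $\min(h_k,c)$, with $c$ so large that these have positive means. This finite class satisfies A2 with an envelope in $L^r$.
\end{proof}

\noindent{\sc Remark.} The assumptions of \citet{NS} imply B1--B3 directly. Conditions C1--C4 of \citet{LC} give a closed $\Theta$ and B1--B2 with $p=r=2$. Their condition C5 concerns a linear rescaling $h(x;\theta)$ of $g(x;\theta)$. It requires $\liminf_{\norm{\theta}\to\infty}\norm{\E h(X;\theta)}>0$ and
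\[
\Delta(X;R)=\sup_{\norm{\theta},\norm{\theta'}\ge R}\norm{h(X;\theta)-h(X;\theta')}\to0\quad\text{almost surely as }R\to\infty.
\]
It also has a moment requirement, which their proof uses in the form $\E\sup_{\norm{\theta}\ge R}\norm{h(X;\theta)}^2<\infty$. By dominated convergence, we can then choose $R$ and $\norm{\theta_0}\ge R$ with $\norm{\E h(X;\theta_0)}>\E\Delta(X;R)$. If $v$ is the unit vector along $\E h(X;\theta_0)$, the single function $v^\tau h(x;\theta_0)-\Delta(x;R)$ verifies B3. Thus Corollary \ref{cont} contains their theorem.

The moment requirement in C5 is printed as $\E\limsup_{\norm{\theta}\to\infty}\norm{h(X;\theta)}^2<\infty$, but it has to be read as above. To see this, let $X$ be standard normal and $g=(x-\theta)\{1-(x-\theta)^2\}_+^2$, with $h=g/\E g(X;\theta)$ for $|\theta|\ge1$. The printed conditions hold, yet $W_n(\theta)=0$ for all large $\theta$.

\section{Necessity of the moment condition}

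We first show that Lemma \ref{lower} loses nothing. For a given distribution, it yields an exact criterion.

\begin{proposition}\label{exact}
Fix $F$, a mean zero function $Y(x)$ and an integrable function $G(x)\ge1$. Let $M_n=\max_{i\le n}G(X_i)$. The MELE is strongly consistent in every model with $g(\cdot;\theta^*)=Y$ that satisfies A2 with $G_\epsilon=G$, if and only if $W_n(\theta^*)M_n=o(n)$ almost surely.
\end{proposition}

\begin{proof}
Sufficiency follows from Lemma \ref{lower}. Suppose the criterion fails. By Lemma \ref{upper}, $G(X)$ is then unbounded, so $M_n\to\infty$ almost surely. For some $\eta>0$, with positive probability, $W_n(\theta^*)>2\eta n/M_n$ infinitely often. Take $\Theta=\{\theta^*,\theta_1\}$, and let every component of $g(x;\theta_1)$ be $\E G+\eta-G(x)$. Condition A2 holds with $h=1-G/(\E G+\eta)$.

Let $\bar G_n$ be the sample mean of $G$, and put $s_n=(\E G+\eta-\bar G_n)/(M_n-\bar G_n)\sim\eta/M_n$. Give each observation the weight $(1-s_n)/n$, and add $s_n$ at one observation attaining $M_n$. These weights are eventually feasible at $\theta_1$, so
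\[
W_n(\theta_1)\le-n\log(1-s_n)\sim\eta n/M_n.
\]
Hence, with positive probability, $\theta_1$ is the unique MELE infinitely often.
\end{proof}

To pass from this criterion to moments, consider the estimation of a mean with one auxiliary variable of known mean:
\begin{equation}\label{aux}
X=(U,Z),\qquad g(x;\theta)=\begin{pmatrix}u\\ z-\theta\end{pmatrix},\qquad\Theta=\R,\qquad \E U=0,\quad\theta^*=\E Z.
\end{equation}
Conditions A1 and A2 hold, with $\mathcal H_\epsilon=\{\epsilon+(z-\theta^*),\ \epsilon-(z-\theta^*)\}$. When the $U_i$ take both signs, let $\hat p_i$ be the unique optimal weights under the single equation $\sum_ip_iU_i=0$. Minimizing over $\theta$ removes the second equation. The MELE is therefore unique and equals
\begin{equation}\label{mele}
\hat\theta_n=\sum_{i=1}^n\hat p_iZ_i,\qquad \hat p_i=\frac1{n(1-tU_i)}>0,
\end{equation}
where $-t$ is the Lagrange multiplier. All our counterexamples come from the next lemma, which is proved in the appendix.

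\begin{lemma}\label{construct}
Let $\phi,\psi$ be moment functions and let $\eta_n>0$. Put $a_N=\phi^{-1}(N)$, $c_N=\psi^{-1}(N)$ and $\Gamma_N=a_N^2c_N/N^2$. Suppose that, as $N\to\infty$ through an infinite set $\mathcal N$ of integers,
\begin{equation}\label{growth}
a_N^2/N\to\infty,\qquad \sqrt N\,\Gamma_N\to\infty,\qquad \Gamma_N/\eta_{kN}\to\infty\ \text{ for each fixed integer }k\ge1.
\end{equation}
Then there is a distribution of $(U,Z)$ with $|U|\ge1$, $Z\ge0$, $\E U=0$ and $\E\phi(|U|)+\E\psi(Z)<\infty$, and there are nonrandom $n_j\uparrow\infty$, with the following property. Almost surely, $U_1,\ldots,U_{n_j}$ take both signs for all large $j$, and
\[
(\hat\theta_{n_j}-\E Z)/\eta_{n_j}\to+\infty.
\]
\end{lemma}

\begin{theorem}\label{sharp}
Let $\phi$ and $\psi$ be moment functions.
\begin{itemize}
\item[(a)] Conditions A1, A2, $\E\phi(\norm{Y})<\infty$ and $\E\psi(G_\epsilon)<\infty$ imply strong consistency of the MELE in every model if and only if $(\phi,\psi)$ is admissible. If it is not, there is such a model with $m=1$ and two parameter values in which, almost surely, the unique MELE is eventually the false value along a nonrandom subsequence.
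\item[(b)] If $\liminf_{t\to\infty}\phi(t)/t^{3/2}=0$, there is a distribution in model \eqref{aux} such that
\[
\E\,\phi\Big(\sup_{|\theta|\le R}\norm{g(X;\theta)}\Big)<\infty\quad\text{for every }R,
\]
and yet $\hat\theta_{n_j}\to\infty$ almost surely along a nonrandom subsequence.
\end{itemize}
In both counterexamples, the MELE is not even weakly consistent.
\end{theorem}

\begin{proof}
(a) Sufficiency is Theorem \ref{main}. If the pair is not admissible, then $\Gamma_N\to\infty$ along some $\mathcal N$. Since $c_N\le N$, we have $a_N^2/N\ge\Gamma_N$, so \eqref{growth} holds with $\eta_n=1$. Take the distribution from Lemma \ref{construct}, and let
\[
\Theta=\{0,1\},\qquad\theta^*=0,\qquad g(x;0)=u,\qquad g(x;1)=\E Z+1-z.
\]
Condition A2 holds with $h=1-z/(\E Z+1)$ and envelope $\max(1,z)$, and both moments are finite. Almost surely, for $n=n_j$ and large $j$,
\[
\frac1n\sum_{i=1}^nZ_i<\E Z+1<\sum_{i=1}^n\hat p_iZ_i.
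\]
In particular, $\hat p$ is not uniform, so $0<W_n(0)<\infty$. For some $s\in(0,1)$, the weights $(1-s)/n+s\hat p_i$ are feasible at $\theta=1$. Convexity of $-\log$ gives $W_n(1)\le sW_n(0)<W_n(0)$.

(b) The moment function $\tilde\phi(t)=\phi(3t)/\phi(3)$ satisfies $\tilde\phi(t_k)/t_k^{3/2}\to0$ for some $t_k\to\infty$. For $N=\lceil\tilde\phi(t_k)\rceil$, we have $\{\tilde\phi^{-1}(N)\}^3/N^2\ge t_k^3/N^2\to\infty$. Thus Lemma \ref{construct} applies to $(\tilde\phi,\tilde\phi)$ with $\eta_n=1$, as in part (a). The moment bound follows from $\phi(|U|+Z+R)\le\phi(3|U|)+\phi(3Z)+\phi(3R)$.
\end{proof}

\noindent{\sc Remark.} Compactness does not help in part (b). In model \eqref{aux}, $W_n$ is convex and is eventually finite at $\theta^*$. On a compact interval with $\theta^*$ in its interior, the MELE is therefore the right endpoint for $n=n_j$ and large $j$.

\medskip
\noindent{\sc Remark.} Theorem 1 of \citet{Gao} assumes Huber's first-moment conditions and a sample second-moment matrix of full rank at $\theta^*$. The model in part (a), with $\phi(t)=\psi(t)=t$, meets these assumptions. That statement therefore needs an additional moment condition.

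\medskip
Lemma \ref{construct} also determines the rate of convergence above the threshold.

\begin{theorem}\label{rate}
Let $3/2\le p<2$.
\begin{itemize}
\item[(a)] Assume A1--A3 and $\E\norm{Y}^p<\infty$, with $\theta^*$ interior to $\Theta\subset\R^q$. Suppose that $\norm{g(x;\theta)-g(x;\theta^*)}\le D(x)\norm{\theta-\theta^*}$ in a neighbourhood of $\theta^*$, with $\E D^p(X)<\infty$. Suppose also that $g(X;\cdot)$ almost surely has a derivative $\dot g(X)$ at $\theta^*$, and that $\E\dot g(X)$ has rank $q$. Then, almost surely, every sequence satisfying \eqref{near} has
\[
\norm{\hat\theta_n-\theta^*}=o(n^{3/p-2}).
\]
\item[(b)] For every positive sequence $\eta_n=o(n^{3/p-2})$, some distribution in model \eqref{aux} meets these assumptions and has $(\hat\theta_{n_j}-\theta^*)/\eta_{n_j}\to\infty$ almost surely along a nonrandom subsequence.
\end{itemize}
\end{theorem}

\begin{proof}
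(a) Write $\bar g_n(\theta)=n^{-1}\sum_ig(X_i;\theta)$ and $Q_n^2=\sum_i\{1+\norm{Y_i}+D(X_i)\}^2$. The Marcinkiewicz--Zygmund law, with $s=p/2$ and $s=p$, gives $Q_n=o(n^{1/p})$ and $S_n=o(n^{1/p})$. By Lemma \ref{upper} and \eqref{near}, $1+W_n(\hat\theta_n)=o(n^{2/p-1})$.

For $\theta$ near $\theta^*$, use $\lambda=v/(2Q_n)$ in \eqref{dual}, where $v$ is a unit vector with $v^\tau\bar g_n(\theta)=\norm{\bar g_n(\theta)}$. Since $\sum_i\{\lambda^\tau g(X_i;\theta)\}^2\le1/4$, we get $W_n(\theta)\ge n\norm{\bar g_n(\theta)}/(2Q_n)-1/4$. By Theorem \ref{main}, this eventually applies to $\hat\theta_n$. Hence
\[
\norm{\bar g_n(\hat\theta_n)}\le2n^{-1}Q_n\{W_n(\hat\theta_n)+1/4\}=o(n^{3/p-2}).
\]
Next, let
\[
e_\rho(x)=\sup_{0<\norm{\theta-\theta^*}\le\rho}\frac{\norm{g(x;\theta)-g(x;\theta^*)-\dot g(x)(\theta-\theta^*)}}{\norm{\theta-\theta^*}}.
\]
For small $\rho$ we have $e_\rho\le2D$, so $\E e_\rho(X)\to0$ as $\rho\downarrow0$. Fix $\rho$ such that $\E e_\rho(X)$ is less than the smallest singular value of $\E\dot g(X)$. By the strong law, there is $c>0$ such that eventually $\norm{\bar g_n(\theta)-\bar g_n(\theta^*)}\ge c\norm{\theta-\theta^*}$ whenever $\norm{\theta-\theta^*}\le\rho$. As $\bar g_n(\theta^*)=o(n^{1/p-1})$ and $1/p-1<3/p-2$, the claim follows.

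(b) Apply Lemma \ref{construct} with $\phi(t)=\psi(t)=t^p$. Here $a_N^2/N=N^{2/p-1}$ and $\Gamma_N=N^{3/p-2}$, so \eqref{growth} holds. The local assumptions hold with $D=1$ and $\dot g=(0,-1)^\tau$.
\end{proof}

In model \eqref{aux}, the sample mean of $Z$ is consistent under one moment and has error $o(n^{1/p-1})$ under $p<2$ moments. Both the inconsistency and the slower rate are thus caused by the additional, correct equation.

\section{Test for global maximum}

\citet{LC} screen a computed local maximum $\tilde\theta_n$ by comparing $2W_n(\tilde\theta_n)$ with a chi-square quantile. The usual justification of that calibration requires a finite variance. Our lemmas give a cut-off that works under $3/2$ moments and involves no unknown constant.

\begin{corollary}\label{test}
Assume A1 and A2, with $\norm{Y}$ and every $G_\epsilon$ in $L^{3/2}$. Retain a candidate $\tilde\theta_n$ if $W_n(\tilde\theta_n)\le n^{1/3}$, and reject it otherwise. Almost surely, for every $\epsilon>0$ and all large $n$, this rule retains every MELE and rejects every point of $\Theta_\epsilon$.
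\end{corollary}

\begin{proof}
Both $S_n$ and $M_n$ are $o(n^{2/3})$ almost surely. Lemma \ref{upper} gives $\inf_\Theta W_n\le W_n(\theta^*)=o(n^{1/3})$. Lemma \ref{lower} gives $n^{-1/3}\inf_{\Theta_\epsilon}W_n\to\infty$.
\end{proof}

A retained point need not be the global maximum. However, any sequence of retained points is strongly consistent.

\section{Recipe for verifying global consistency}

Many estimating functions have the form $g(x;\theta)=A(\theta)T(x)$, where $A(\theta)$ is a matrix and $T$ is a fixed vector of statistics with first component $1$. For these, A2 reduces to linear algebra. Let $\mu=\E T(X)$ satisfy $A(\theta^*)\mu=0$, and let $\varrho(\theta)$ be the distance from $\mu$ to the null space of $A(\theta)$. No regularity of $A(\cdot)$ is assumed.

\begin{proposition}\label{linear}
\begin{itemize}
\item[(a)] Let $\norm{Y}\in L^p$ and $\norm{T}\in L^r$, with $(p,r)$ as in \eqref{pr}. If $\inf_{\Theta_\epsilon}\varrho>0$ for every $\epsilon>0$, then A1--A3 hold.
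\item[(b)] Let the components of $T$ be square integrable and linearly independent under $F$. If $\inf_{\Theta_\epsilon}\varrho=0$ for some $\epsilon>0$, then $\inf_{\Theta_\epsilon}W_n=O_p(1)$, so \eqref{gap} fails.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $v_\theta$ be the unit vector along the projection of $\mu$ on the row space of $A(\theta)$. Then $v_\theta^\tau T$ has the form $b^\tau g(\cdot;\theta)$ and has mean $\varrho(\theta)$. The class $\{v_\theta^\tau T:\theta\in\Theta_\epsilon\}$ has envelope $\norm{T}$, and is Glivenko--Cantelli by the strong law for $T$.

(b) Choose $\theta_k\in\Theta_\epsilon$ and $\nu_k\to\mu$ with $A(\theta_k)\nu_k=0$. After rescaling, each $\nu_k$ lies in the hyperplane of vectors with first component $1$. On this hyperplane, let $V_n(\nu)$ be the PELR for the estimating function $T-\nu$. It is convex, and is finite exactly on the relative interior of the convex hull of the $T(X_i)$. For large $n$, the $T(X_i)$ span the whole space, so that set is open in the hyperplane. By Lemma \ref{upper} and the central limit theorem, $V_n(\mu)$ is eventually finite and is $O_p(1)$. Thus $V_n$ is eventually continuous at $\mu$. Since $W_n(\theta_k)\le V_n(\nu_k)$, letting $k\to\infty$ gives $\inf_{\Theta_\epsilon}W_n\le V_n(\mu)$.
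\end{proof}

We now revisit four examples considered by \citet{LC}.

\subsection{Non-linear Regression}
Let $V=\theta^*+\theta^{*2}X+e$, where $X$ is not constant and $e$ has mean zero and is independent of $X$. Take $g=(v-\theta-\theta^2x)(1,x)^\tau$, so that $T=(1,x,x^2,v,xv)^\tau$. The mean of $g$ is $(\theta^*-\theta,\ \theta^{*2}-\theta^2)^\tau$ multiplied by the nonsingular second-moment matrix of $(1,X)$. Hence, for some $c>0$,
\begin{equation}\label{rho}
\varrho(\theta)\ge\frac{\norm{A(\theta)\mu}}{\norm{A(\theta)}}\ge c\,\frac{|\theta-\theta^*|+|\theta^2-\theta^{*2}|}{1+\theta^2},
\end{equation}
which is bounded away from zero on each $\Theta_\epsilon$. If $X$ and $e$ have finite variances, Proposition \ref{linear} applies with $(p,r)=(2,1)$, and the MELE over $\R$ is strongly consistent. A third moment of $g$ at every $\theta$ would require $\E X^6<\infty$ and $\E|e|^3<\infty$.

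\subsection{Curved Exponential Family}
The family $N(\theta,\theta^2)$ suggests $g=(x-\theta,\ x^2-2\theta^2)^\tau$. With $T=(1,x,x^2)^\tau$, the bound \eqref{rho} holds again. Taking $p=r=3/2$, we obtain strong consistency for every $F$ that satisfies the two equations and has $\E|X|^3<\infty$. A third moment of $g$ would require $\E X^6<\infty$.

\subsection{Cauchy Model}
Let $X-\theta^*$ be standard Cauchy. Supplement the score by $g_2(x;\theta)=\operatorname{sgn}(x-\theta)|x-\theta|^\gamma$. \citet{LC} propose $\gamma=1/3$, but then $\E|g_2|^3=\infty$, so their theorem does not apply. As $g_2$ is strictly decreasing in $\theta$ and has mean zero at $\theta^*$, A2 holds with
\[
\mathcal H_\epsilon=\{g_2(\cdot;\theta^*-\epsilon),\ -g_2(\cdot;\theta^*+\epsilon)\}.
\]
The moments of order $3/2$ are finite for $0<\gamma<2/3$. Theorem \ref{main} therefore justifies their proposal for all these $\gamma$.

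\subsection{Asset Pricing}
Let $x=(x_1,x_2)$ have independent $N(0,0.16)$ components, and let
\[
g_1=\exp\{-0.72-\theta(x_1+x_2)+3x_2\}-1,\qquad g_2=x_2g_1.
\]
We have $\E g_2=0.16(3-\theta)(1+\E g_1)$, and $\E g_1=0$ at $\theta=3$. So $\theta^*=3$ is the only root, and B1 and B2 hold with $p=r=3/2$. For $\pm\theta>R$,
\[
g_1(x;\theta)\ge h_\pm(x)=\ind\{\pm(x_1+x_2)<0\}\exp\{-0.72+R|x_1+x_2|+3x_2\}-1.
\]
Both $h_+$ and $h_-$ are at least $-1$, and their means tend to infinity with $R$. This verifies B3. The rapid growth of the upper tail of $g_1$ is immaterial, because B3 is one-sided.

\section{Conclusion and discussions}

Under a one-sided separation condition, \eqref{adm} is the exact moment condition for global consistency of the MELE, both almost surely and in probability. When a single moment condition is imposed on the estimating function and its envelope, it must be of order at least $3/2$. Expanding the set of estimating functions, as \citet{LC} recommend, always preserves A2. The added functions enter $Y$, however, so their tails at the true value must be light enough for A3.

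The necessity in Theorem \ref{sharp} refers to classes of distributions defined by moments. The counterexamples have widely spaced atoms, and a particular distribution with fewer moments may still satisfy the criterion of Proposition \ref{exact}. We have shown that separation is necessary for \eqref{gap} only in the setting of Proposition \ref{linear}(b). Dependent data, and criteria other than the EL, are not treated here.

\appendix
\section*{Appendix}

The two proofs postponed from Sections 2 and 3 follow.

\subsection*{Proof of Lemma \ref{product}}

Working with one coordinate at a time, we may assume $m=1$. Write $(Y,G)$ for a generic pair, $S_n=\sum_{i\le n}Y_i$ and $M_n=\max_{i\le n}G_i$. Let $\Gamma$ be the supremum in \eqref{adm}. In this proof only, put
\[
c_k=\psi^{-1}(2^k),\qquad a_k=(\Gamma4^k/c_k)^{1/2}\ge\phi^{-1}(2^k),\qquad k\ge0.
\]
Then $a_k^2c_k=\Gamma4^k$. The sequences $c_k$ and $a_k^2/2^k$ are nondecreasing, while $c_k/2^k$ and $a_k/2^k$ are nonincreasing. The moment assumptions give
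\begin{equation}\label{tails}
\sum_{k\ge0}2^k\{P(|Y|>a_k)+P(G>c_k)\}\le2\E\phi(|Y|)+2\E\psi(G)<\infty.
\end{equation}
With $a_{-1}=c_{-1}=0$, it follows that the sequences
\[
\alpha_j=2^jP(a_{j-1}<|Y|\le a_j),\qquad\beta_j=2^jP(c_{j-1}<G\le c_j),\qquad j\ge0,
\]
are both summable.

\medskip
\noindent\emph{Step 1: truncation.} Let $\mu_k=\E\{Y\ind(|Y|\le a_k)\}$. Since $\E Y=0$ and $a_j/2^j$ is nonincreasing,
\[
2^k|\mu_k|\le2^k\sum_{j>k}\alpha_j2^{-j}a_j\le a_k\sum_{j>k}\alpha_j=o(a_k).
\]
For a given $k$ and $i\le2^k$, define
\[
\tilde Y_i=Y_i\ind(|Y_i|\le a_k)-\mu_k,\qquad\tilde G_i=G_i\ind(G_i\le c_k),
\]
\[
T_k=\max_{l\le2^k}\Big|\sum_{i\le l}\tilde Y_i\Big|,\qquad R_k=\max_{i\le2^k}\tilde G_i.
\]
By \eqref{tails} and the Borel--Cantelli lemma, almost surely for large $k$, we have $|Y_i|\le a_k$ and $G_i\le c_k$ for all $i\le2^k$. Then, for $2^{k-1}<n\le2^k$,
\[
\frac{S_n^2M_n}{n^2}\le8\cdot4^{-k}\{T_k^2R_k+(2^k\mu_k)^2c_k\}=8\cdot4^{-k}T_k^2R_k+o(1).
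\]
It is therefore enough to prove
\begin{equation}\label{goal}
\sum_{k\ge0}16^{-k}\,\E(T_k^4R_k^2)<\infty.
\end{equation}

\noindent\emph{Step 2: decoupling.} We split the sample at random, a standard device in decoupling theory \citep{BT,dPG}. Let $I$ be the first index with $\tilde G_I=R_k$, and let
\[
T_k'=\max_{l\le2^k}\Big|\sum_{i\le l,\ i\ne I}\tilde Y_i\Big|,
\]
so that $T_k\le T_k'+|\tilde Y_I|$. Let the $\xi_i$ be iid uniform on $\{0,1\}$ and independent of the data. Put
\[
T(\xi)=\max_{l\le2^k}\Big|\sum_{i\le l}\xi_i\tilde Y_i\Big|,\qquad R(\xi)=\max_{i\le2^k}(1-\xi_i)\tilde G_i.
\]
Fix the data and condition on the event $\xi_I=0$, which has probability $1/2$. On this event $R(\xi)=R_k$, and the conditional mean of $\sum_{i\le l}\xi_i\tilde Y_i$ is $\frac12\sum_{i\le l,\,i\ne I}\tilde Y_i$. Jensen's inequality gives
\[
(T_k'/2)^4R_k^2\le\E_\xi\{T(\xi)^4R(\xi)^2\mid\xi_I=0\}\le2\,\E_\xi\{T(\xi)^4R(\xi)^2\}.
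\]
Now fix $\xi$ instead. The variables $T(\xi)$ and $R(\xi)$ depend on disjoint sets of observations, so they are independent. Also $R(\xi)\le R_k$. Let $\sigma_k^2=\E\tilde Y_1^2$ and $\kappa_k=\E\tilde Y_1^4$. Doob's $L^4$ maximal inequality gives
\[
\E\{T(\xi)^4\mid\xi\}\le(4/3)^4(2^k\kappa_k+3\cdot4^k\sigma_k^4).
\]
Finally, $R_k\le c_k$ and $\E(\tilde Y_I^4R_k^2)\le2^k\kappa_kc_k^2$. Combining these bounds, and using $16^{-k}c_k^2=\Gamma^2a_k^{-4}$, we obtain
\begin{equation}\label{two}
16^{-k}\,\E(T_k^4R_k^2)\le C\big(2^ka_k^{-4}\kappa_k+\sigma_k^4r_k^2\big),\qquad r_k^2=4^{-k}\,\E R_k^2.
\end{equation}

\noindent\emph{Step 3: summation.} For $j\le k$ we have $a_j^2/a_k^2\le2^{j-k}$. Hence
\[
\sum_k2^ka_k^{-4}\kappa_k\le16\sum_k\sum_{j\le k}\alpha_j2^{k-j}(a_j/a_k)^4\le16\sum_j\alpha_j\sum_{k\ge j}2^{j-k}<\infty.
\]
For the other term in \eqref{two}, note that $R_k^2\le c_j^2+\sum_{i\le2^k}G_i^2\ind(c_j<G_i\le c_k)$ whenever $j\le k$. Thus
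\[
r_k^2\le4^{-k}c_j^2+2^{-k}\sum_{j<l\le k}\beta_l2^{-l}c_l^2.
\]
Summing over $k\ge j$, and using that $c_l/2^l$ is nonincreasing, we find
\[
\sum_{k\ge j}r_k^2\le2\cdot4^{-j}c_j^2+2\sum_{l>j}\beta_l4^{-l}c_l^2\le C\,4^{-j}c_j^2.
\]
Since $\sigma_k^2\le\sum_{j\le k}\alpha_j2^{-j}a_j^2$, Minkowski's inequality in $\ell^2$ yields
\[
\Big(\sum_k\sigma_k^4r_k^2\Big)^{1/2}\le\sum_j\alpha_j2^{-j}a_j^2\Big(\sum_{k\ge j}r_k^2\Big)^{1/2}\le C\sum_j\alpha_j4^{-j}a_j^2c_j=C\,\Gamma\sum_j\alpha_j<\infty.
\]
This proves \eqref{goal}, and with it the lemma. \qed

\subsection*{Proof of Lemma \ref{construct}}

We build the distribution in stages. Each stage adds a \emph{hidden} atom and a \emph{visible} atom. The hidden atom is too rare to appear among the first $n_j$ observations, and its absence makes the sample mean of $U$ negative. The EL compensates by giving a large weight to the visible atom, where $Z$ is large.

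\medskip
\noindent\emph{Step 1: the distribution.} Put $n_0=1$. At stage $j\ge1$, let $K=K_j$ be the maximum of $1$ and all coordinates of the atoms of earlier stages, and let $L=L_j=2^{j+2}n_{j-1}$. For $N\in\mathcal N$, define
\[
n=L^2N,\qquad\delta=\frac{a_N}{L^3N},\qquad B=\frac{8K^2}{\delta},\qquad\omega=\frac{\delta}{4B}=\frac{a_N^2}{32K^2L^6N^2}.
\]
The numbers $K$ and $L$ do not depend on $N$. By \eqref{growth}, we can choose $N=N_j$ so large that
\begin{equation}\label{choice}
N\omega\ge4,\qquad c_N\omega\ge4K/\sqrt N,\qquad c_N\omega\ge2j\,\eta_n.
\end{equation}
Set $n_j=n$. The first inequality says that $N\delta^2\ge128K^2$. Together with $\delta\le1$ and $a_N\ge N\delta$, it gives
\begin{equation}\label{sizes}
K/\sqrt N\le\delta/2,\qquad 8K\le B\le a_N\le N.
\end{equation}
Stage $j$ assigns
\begin{itemize}
\item mass $1/(L^3N)$ to the hidden atom $(a_N,0)$;
\item mass $1/(LN)$ to the visible atom $(B,c_N)$;
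\item mass $\delta+B/(LN)$ to the point $(-1,0)$.
\end{itemize}
These masses total at most $4/L_j\le2^{-j}$. The mass left after all stages is split equally between $(1,0)$ and $(-1,0)$.

Since $\phi(B)\le\phi(a_N)=N=\psi(c_N)$, we have $\E\phi(|U|)\le1+\sum_j2/L_j$ and $\E\psi(Z)=\sum_j1/L_j$, and both are finite. Each stage contributes zero to $\E U$, so $\E U=0$. We also record that
\begin{equation}\label{later}
\sum_{l>j}1/L_l\le2^{-j-2}/n_j.
\end{equation}

\noindent\emph{Step 2: a typical sample.} Fix $j$, and call a point \emph{ordinary} if $u\le K$. Ordinary points of the support have $|u|\le K$ and $0\le z\le K$. By \eqref{sizes}, the other points are exactly the hidden and visible atoms of stages $l\ge j$. Using $\E U=0$, \eqref{later}, \eqref{choice} and $1\le c_{N_l}\le N_l$, we get
\begin{equation}\label{means}
\E\{U\ind(U\le K)\}\le-\delta,\qquad
\E\{Z\ind(U>K)\}\le\frac{c_N}{LN}+\frac1n\le\frac{c_N}N\le\frac{c_N\omega}4.
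\end{equation}
Let $E_j$ be the event that the first $n=n_j$ observations have the following properties.
\begin{itemize}
\item[(i)] Every observation is ordinary or equals the visible atom of stage $j$.
\item[(ii)] The number $\nu$ of observations at that atom satisfies $1\le\nu\le L^2$.
\item[(iii)] The sample means of $U\ind(U\le K)$ and $Z\ind(U\le K)$ are within $K/\sqrt N$ of their expectations.
\end{itemize}
By \eqref{later}, (i) fails with probability at most $1/L+2^{-j-1}$. Since $\nu$ is binomial with mean $L$, (ii) fails with probability at most $e^{-L}+1/L$. By Chebyshev's inequality, (iii) fails with probability at most $2/L^2$. These bounds are summable in $j$. Hence, almost surely, $E_j$ occurs for all large $j$.

\medskip
\noindent\emph{Step 3: the optimal weights.} Suppose $E_j$ occurs, and write $\sum'$ for a sum over the ordinary observations. By (iii), \eqref{sizes} and \eqref{means}, we have $n^{-1}\sum'U_i\le-\delta/2$. With (ii), this shows that the $U_i$ take both signs, so \eqref{mele} applies. Positivity of the weight at the visible atom forces $t<1/B$.

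For an ordinary $U_i$, the function $s\mapsto1-sU_i$ is positive at both ends of $[t,1/B]$, and hence throughout. So $U_i/(1-sU_i)$ is nondecreasing in $s$ on this interval, and
\[
\frac{U_i}{1-tU_i}\le\frac{U_i}{1-U_i/B}=U_i+\frac{U_i^2}{B-U_i}\le U_i+\frac{2K^2}B=U_i+\frac\delta4.
\]
Therefore $\sum'\hat p_iU_i\le-\delta/4$. Because $\sum_i\hat p_iU_i=0$, the total weight on the visible atom is at least $\delta/(4B)=\omega$.

Since $\omega\ge4/N>\nu/n$, the weights at the visible atom exceed $1/n$, and so $t>0$. Every observation with $Z_i>0$ has $U_i>0$, and thus has $\hat p_i\ge1/n$. By (iii), \eqref{means} and \eqref{choice},
\[
\hat\theta_n\ge c_N\omega+\frac1n{\sum}'Z_i\ge c_N\omega+\E Z-\frac{c_N\omega}4-\frac K{\sqrt N}\ge\E Z+\frac{c_N\omega}2\ge\E Z+j\,\eta_n.
\]
Almost surely, this holds at $n=n_j$ for all large $j$, which proves the lemma. \qed

\end{document}
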